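# A sharp logarithmic threshold for the covariance lower bound in acceptance rate adaptation

Claude

*Autonomous unpublished manuscript*

**Abstract.** Convergence proofs for adaptive Metropolis algorithms commonly keep the eigenvalues of the proposal covariance above a fixed level. We determine how fast this level $a_k$ may decrease in the robust adaptive Metropolis algorithm and its scalar version. The proposals are Gaussian, the step sizes are of order $k^{-\kappa}$ with $1/2<\kappa<1$, and the bound is enforced by raising the eigenvalues that violate it. In every dimension, and for every desired acceptance rate in $(0,1)$, the strong law of large numbers for bounded functions holds for all bounded, compactly supported target densities if and only if $\limsup_k a_k\log k>0$. Under this condition the covariance is stable, although no upper bound is imposed. When the condition fails, we construct continuous targets on which the samples converge to a single point with probability arbitrarily close to one. For the algorithm with no lower bound, these targets are infinitely differentiable.

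## 1. Introduction

Acceptance rate adaptation tunes a random-walk Metropolis sampler by enlarging the proposal when moves are accepted too often, and shrinking it otherwise [2, 4, 7]. The robust adaptive Metropolis (RAM) algorithm [16] applies this rule in the direction of the latest proposal, and so learns a full covariance matrix. Nothing in these updates stops the covariance from degenerating, so a safeguard is usually added. For a bounded target density with compact support, RAM satisfies a strong law of large numbers if its eigenvalues are forced to stay in a fixed interval $[a,b]\subset(0,\infty)$; see Vihola [16] and Laitinen and Vihola [11, Corollary 17]. We ask how much of this constraint is needed.

Earlier work relaxes such constraints in two ways. The first is to assume more about the target. Unconstrained scalar adaptation is stable if the desired acceptance rate is below $1/2$ and the density is continuous and bounded away from zero on a compact set with a regular boundary [15]. Targets with regular tails are treated in [3, 15]. For RAM, stability is a hypothesis in [16], supported there by experiments.

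The second way is to let the feasible set grow so slowly that the ergodicity constants deteriorate like a small power of the iteration number [5, 9, 14]. On a set of diameter $D$, a lower bound $a_k$ gives a Doeblin constant of order $\exp(-D^2/(2a_k))$. This reasoning therefore allows $a_k=c/\log k$ when $c$ is large compared with $D^2$, but does not show that any bound is needed. The counterexamples to diminishing adaptation in [8, 12] do not show this either, since their adaptation rules are designed for the purpose.

We identify the exact threshold for Gaussian proposals and step sizes of order $k^{-\kappa}$, $1/2<\kappa<1$ (Section 2). Both directions rest on a martingale decomposition whose error bounds do not depend on the target (Section 3). We first prove that the bound $c/\log k$ suffices for every $c>0$, even if it is attained only along a subsequence (Section 4). We then show that any bound of smaller order fails for some continuous, compactly supported target (Section 5). In particular, the stability hypothesis of [16] can fail for unconstrained RAM on a smooth, compactly supported density, in every dimension. We end with the limitations of the results (Section 6).

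## 2. Acceptance rate adaptation with a decreasing lower bound

Fix a dimension $d\ge1$ and a desired acceptance rate $\alpha_*\in(0,1)$. The class of targets is that of [11, (A9)].

**Assumption (A1).** The target $\pi$ is a bounded probability density on $\mathbb R^d$ with compact support.

We use $\pi$ also for the distribution. We take a version of the density that vanishes outside the support of the distribution, and put $\mathbb X=\{\pi>0\}$. Let $\alpha(x,y)=\min\{1,\pi(y)/\pi(x)\}$, and let $P_s$ be the random-walk Metropolis kernel on $\mathbb X$ with $N(0,s)$ increments. With $Z\sim N(0,I)$, its mean acceptance probability at $x$ is
$$\operatorname{acc}(x,s)=\mathbb E\,\alpha(x,x+s^{1/2}Z).$$

**Assumption (A2).** The step sizes $\gamma_k\in(0,1]$ are non-increasing, and $k^\kappa\gamma_k$ is bounded away from zero and infinity for some $\kappa\in(1/2,1)$.

The algorithm starts from $X_0\in\mathbb X$ and a fixed positive definite matrix $S_0$. At step $k$ it draws an independent $Z_k\sim N(0,I)$ and proposes $Y_k=X_{k-1}+S_{k-1}^{1/2}Z_k$. It sets $X_k=Y_k$ with probability $\alpha_k=\alpha(X_{k-1},Y_k)$, and $X_k=X_{k-1}$ otherwise. It then computes
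$$\hat S_k=S_{k-1}^{1/2}\big(I+\gamma_k(\alpha_k-\alpha_*)W(Z_k)\big)S_{k-1}^{1/2}.$$
We treat two rules together.

- *Directional rule (RAM):* $W(z)=zz^T/|z|^2$. The parameter space $\mathbb S$ consists of all positive definite matrices.
- *Scalar rule:* $W(z)=I/d$. The parameter space $\mathbb S$ consists of the positive multiples of $I$.

The rules coincide when $d=1$. In both cases $W(z)$ is positive semidefinite with unit trace, and $\mathbb EW(Z)=I/d$.

**Assumption (A3) (Lower bound).** The numbers $a_k\ge0$ are non-increasing, and $S_0\in\mathbb S$ satisfies $\lambda_{\min}(S_0)\ge a_0$. If $\lambda_{\min}(\hat S_k)\ge a_k$, then $S_k=\hat S_k$. Otherwise $S_k$ is obtained by *clipping*: each eigenvalue $\lambda$ of $\hat S_k$ is replaced by $\max\{\lambda,b_k\}$. The level $b_k\in[a_k,\lambda_{\min}(S_{k-1})]$ may depend on the history up to step $k$.

The choice $b_k=a_k$ is projection onto the feasible set. For the scalar rule, $b_k=\lambda_{\min}(S_{k-1})$ discards infeasible updates, as in [11, Remark 15]. The choice $a_k\equiv0$ gives the unconstrained algorithm.

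**Theorem 1.** *Assume (A1)–(A3) and $\limsup_k a_k\log k>0$. There are constants $0<a<b<\infty$ such that, almost surely, the eigenvalues of $S_k$ lie in $[a,b]$ for all large $k$. For every bounded measurable $\varphi$,*
$$\frac1n\sum_{k=1}^n\varphi(X_k)\to\pi(\varphi)\qquad\text{a.s.}\tag{1}$$

**Theorem 2.** *Assume (A2), (A3) and $a_k\log k\to0$, and let $\varepsilon\in(0,1)$. There are a continuous density $\pi$ satisfying (A1) and a ball $A_0\subset\mathbb X$, at positive distance from the origin, such that $\pi(A_0)\ge1-\varepsilon$ and*
$$\mathbb P(X_k\to0\text{ and }S_k\to0)\ge1-\varepsilon$$
*for every starting point $X_0\in A_0$. If $a_k=O(1/(\log k\,\log\log k))$, and in particular if $a_k\equiv0$, then $\pi$ can be taken in $C^\infty(\mathbb R^d)$.*

The target in Theorem 2 depends on $\varepsilon$ and on the specification of the algorithm, including $S_0$. Taking $\varphi=\mathbf 1_{A_0}$ shows that (1) fails even in probability.

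We record some consequences of (A3). Write $\preceq$ for the positive semidefinite order, and put $\bar a_k=a_k/(1-\alpha_*)$. Since $\hat S_k\succeq(1-\alpha_*\gamma_k)S_{k-1}$, clipping can occur only when $\lambda_{\min}(S_{k-1})\le\bar a_k$, and then $b_k\le\bar a_k$. It follows that
$$0\preceq S_k-\hat S_k\preceq\gamma_k\min\{\bar a_k,\lambda_{\min}(S_{k-1})\}\,I.\tag{2}$$
Hence $S_k=S_{k-1}^{1/2}R_kS_{k-1}^{1/2}$ with $(1-\alpha_*\gamma_k)I\preceq R_k\preceq(1+2\gamma_k)I$. By Pinsker's inequality,
$$\sup_x d_{\rm tv}\big(P_{S_k}(x,\cdot),P_{S_{k-1}}(x,\cdot)\big)\le d_{\rm tv}\big(N(0,R_k),N(0,I)\big)\le C\gamma_k,\tag{3}$$
where $C$ depends only on $d$ and $\alpha_*$.

Thus the adaptation is always strongly $1/2$-waning in the sense of [11]. Each $P_s$ is also uniformly ergodic under (A1). Of the hypotheses for the strong law in [11], only the uniformity of the ergodicity in $s$ is missing in Theorem 2.

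## 3. A martingale decomposition without ergodicity

We use the decomposition of [1, 11], with resolvents in place of solutions of the Poisson equation, as in [6]. Put $\eta=(2\kappa-1)/4$. For a non-increasing sequence $\beta_k\in[k^{-\eta},1]$, define the random probability measures
$$\mu_k=\beta_k\sum_{i\ge0}(1-\beta_k)^iP_{S_{k-1}}^i(X_{k-1},\cdot).$$
If $\beta_k\equiv1$, then $\mu_k$ is the point mass at $X_{k-1}$. For a real sequence $(\xi_k)$ we write
$$\xi_n^*=\sup_{n\le l\le m}\Big|\sum_{k=l+1}^m\xi_k\Big|,$$
and we put $\gamma(l,m)=\sum_{k=l+1}^m\gamma_k$.

**Lemma 3.** *Let $f_s(x)$ be measurable, with $\|f_s\|_\infty\le L$ and $\|f_{S_k}-f_{S_{k-1}}\|_\infty\le L\gamma_k$. Then $\xi_k=\gamma_k[f_{S_{k-1}}(X_{k-1})-\mu_k(f_{S_{k-1}})]$ satisfies*
$$\mathbb E\,\xi_n^*\le C(n+1)^{-\eta},\qquad n\ge0,\tag{4}$$
*where $C$ depends only on $L$, $d$, $\alpha_*$ and $(\gamma_k)$. In particular, $\xi_n^*\downarrow0$ a.s.*

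*Proof.* Let $g_s^\beta=\sum_{i\ge0}(1-\beta)^{i+1}P_s^if_s$ and $G_k=\gamma_kg^{\beta_k}_{S_{k-1}}$. Then $\xi_k=(G_k-P_{S_{k-1}}G_k)(X_{k-1})$, so
$$\xi_k=\big[G_k(X_k)-P_{S_{k-1}}G_k(X_{k-1})\big]+\big[G_{k+1}(X_k)-G_k(X_k)\big]+\big[G_k(X_{k-1})-G_{k+1}(X_k)\big].$$
We have $\|G_k\|_\infty\le L\gamma_k/\beta_k\le Ck^{-1/2-\eta}$. The first brackets are martingale differences, and satisfy (4) by Doob's $L^2$ inequality. The last brackets telescope, and satisfy (4) as well.

For the middle brackets, (3) gives $\|P_{S_k}^if_{S_k}-P_{S_{k-1}}^if_{S_{k-1}}\|_\infty\le C(i+1)\gamma_k$. Also $\|g_s^{\beta'}-g_s^\beta\|_\infty\le L(1/\beta'-1/\beta)$ for $\beta'\le\beta$. Hence
$$\|G_{k+1}-G_k\|_\infty\le C\Big[\frac{\gamma_k^2}{\beta_k^2}+\frac{\gamma_k-\gamma_{k+1}}{\beta_k}+\gamma_{k+1}\Big(\frac1{\beta_{k+1}}-\frac1{\beta_k}\Big)\Big].$$
The sum of the right side over $n\le k<2n$ is $O(n^{-2\eta})$. Summing over dyadic blocks completes the proof. ∎

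Let $\mathcal R=\{R:(1-\alpha_*)I\preceq R\preceq3I\}$. We call a $C^2$ function $V$ of positive definite matrices *regular* if the first and second derivatives of
$$V_s(R)=V(s^{1/2}Rs^{1/2})$$
are bounded on $\mathcal R$, uniformly in $s$. Then $V(\cdot/\sigma^2)$ is regular with the same bounds, and $|V(S_k)-V(S_{k-1})|\le C\gamma_k$. Put $\Gamma_s=\nabla V_s(I)$, and define the *drift* of $V$ by
$$f_s(x)=\mathbb E\big[(\alpha(x,x+s^{1/2}Z)-\alpha_*)\operatorname{tr}(\Gamma_sW(Z))\big].$$

For an integer $p\ge1$, let $\|s\|_p=(\operatorname{tr}s^p)^{1/p}$. The functions $\log\det s$, $\log\operatorname{tr}s^{-1}$ and $\log\|s\|_p$ are regular, with $\Gamma_s$ equal to
$$I,\qquad -s^{-1}/\operatorname{tr}s^{-1},\qquad s^p/\operatorname{tr}s^p,$$
respectively. For the last two, normalise $s^{-1}$ or $s$ to have unit trace. Then $\operatorname{tr}(s^{-1}R^{-1})$ and $\operatorname{tr}((sR)^p)$ are bounded away from zero on $\mathcal R$ and have bounded derivatives there.

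**Lemma 4.** *If $V$ is regular with drift $f_s$, then*
$$V(\hat S_k)-V(S_{k-1})=\gamma_k\mu_k(f_{S_{k-1}})+\xi_k,$$
*where $(\xi_k)$ satisfies (4). The constant depends only on the regularity bounds, $d$, $\alpha_*$ and $(\gamma_k)$.*

*Proof.* By Taylor's formula, the left side is $\gamma_kf_{S_{k-1}}(X_{k-1})$, plus a martingale difference bounded by $C\gamma_k$, plus a remainder bounded by $C\gamma_k^2$. The last two terms satisfy (4). The drift is bounded, so it remains to check the second hypothesis of Lemma 3.

Write $s=S_{k-1}$ and $R=R_k$. The matrix $s^{1/2}R^{1/2}$ equals $S_k^{1/2}$ times an orthogonal matrix. With $Z'=R^{1/2}Z$, rotation invariance gives
$$f_{S_k}(x)=\mathbb E\big[(\alpha(x,x+s^{1/2}Z')-\alpha_*)\operatorname{tr}\big(R^{1/2}\nabla V_s(R)R^{1/2}W(Z)\big)\big].$$
The trace differs from $\operatorname{tr}(\Gamma_sW(Z'))$ by at most $C\gamma_k$. By (3), the laws of $Z'$ and $Z$ are within $C\gamma_k$ in total variation. Thus $\|f_{S_k}-f_s\|_\infty\le C\gamma_k$. ∎

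The first application shows that the covariance shrinks when acceptance is rare. Put
$$\delta_0=\frac{\alpha_*}{4d},\qquad C_0=\frac{d}{(1-\alpha_*)\delta_0}.$$

**Lemma 5.** *Let $U(s)=\log\|s\|_p$. There is a sequence $(\xi_k^U)$ satisfying (4), with a constant depending only on $p,d,\alpha_*$ and $(\gamma_k)$, such that*
$$U(S_k)-U(S_{k-1})\le-2\delta_0\gamma_k+\xi_k^U$$
*whenever $\operatorname{acc}(X_{k-1},S_{k-1})\le\delta_0$ and $\|S_{k-1}\|_p\ge C_0\bar a_k$.*

*Proof.* The variable $\operatorname{tr}(\Gamma_sW(Z))$ lies in $[0,1]$ and has mean $1/d$. The drift is therefore at most $\operatorname{acc}(x,s)-4\delta_0$. Apply Lemma 4 with $\beta_k\equiv1$. By (2), clipping adds at most $d\gamma_k\bar a_k/\|\hat S_k\|_p\le\delta_0\gamma_k$. ∎

Inequalities of this kind are turned into pathwise bounds by Lemma 11 in the Appendix.

## 4. Logarithmic lower bounds

If $c$ is small, the bound $c/\log k$ does not by itself let the sampler cross the gaps of the target. It does let the sampler mix locally. We precede the proof of Theorem 1 by two lemmas, which quantify the local mixing and show that it drives the covariance away from singular matrices.

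**Lemma 6.** *Assume (A1), let $c,b>0$ and take $\beta_k=k^{-\eta}$. There are $M,C<\infty$ with the following property. If $k\ge2$ and the eigenvalues of $S_{k-1}$ lie in $[c/\log k,b]$, then*
$$d_{\rm tv}(\mu_kP_{S_{k-1}},\mu_k)\le k^{-\eta},$$
*and $\mu_k\ge g\pi$ for some function $0\le g\le M$ with $\pi(g)\ge1-Ck^{-\eta/2}$.*

*Proof.* Write $P=P_{S_{k-1}}$. The first claim follows from $\mu_k=\beta_k\delta_{X_{k-1}}+(1-\beta_k)\mu_kP$.

Let $B_x$ be the ball of radius $\sqrt{c\eta}$ about $x$. By compactness of the support, $\pi(B_x)\ge1/M$ for some $M$ and all $x\in\mathbb X$. So the kernel $N(x,\cdot)=\pi(\cdot\mid B_x)$ satisfies $N(x,\cdot)\le M\pi$.

On $B_x$, the proposal density is at least a constant times $k^{-\eta/2}$. Also $\alpha(x,y)\ge\pi(y)/\|\pi\|_\infty$. Thus $P=\chi N+(1-\chi)P'$ for a Markov kernel $P'$ and $\chi=k^{-\eta/2}/C$. Consequently
$$P^i=\sum_{l=0}^{i-1}\chi(1-\chi)^l(P')^lNP^{i-l-1}+(1-\chi)^i(P')^i.$$
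From any starting point, the sum is dominated by $M\pi$, because $\pi P=\pi$. The last terms contribute mass at most $\beta_k/\chi=Ck^{-\eta/2}$ to $\mu_k$. ∎

For $\theta\in(0,1)$, consider the regular function
$$\Phi(s)=\log\operatorname{tr}s^{-1}+\frac{1-\theta}{d}\log\det s.$$
Using the arithmetic–geometric mean inequality for the lower bound, we have, for $b\ge\max\{1,\lambda_{\max}(s)\}$,
$$\theta\log\frac1{\lambda_{\min}(s)}\le\Phi(s)\le\log\frac{db}{\lambda_{\min}(s)}.\tag{5}$$
Clipping does not increase $\Phi$. Indeed, the derivative of $\Phi$ with respect to the logarithm of a smallest eigenvalue is at most $-1/d+(1-\theta)/d<0$.

**Lemma 7.** *Assume (A1) and let $M,b<\infty$. There are $\theta\in(0,1)$ and $\delta>0$ such that the drift of $\Phi$ satisfies $\mu(f_s)\le-\delta$ for all $s\in\mathbb S$ and all probability measures $\mu$ on $\mathbb X$ with*
$$\begin{gathered}\lambda_{\max}(s)\le b,\qquad\lambda_{\min}(s)\le\delta,\qquad d_{\rm tv}(\mu P_s,\mu)\le\delta,\\ \mu\ge g\pi\ \text{ for some }0\le g\le M\text{ with }\pi(g)\ge1-\delta.\end{gathered}\tag{6}$$

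*Proof.* Let $G=s^{-1}/\operatorname{tr}s^{-1}$. Then $\mu(f_s)=-J-\theta(A-\alpha_*)/d$, where
$$A=\int\operatorname{acc}(x,s)\,\mu(dx),\qquad J=\int\mathbb E\big[\alpha(x,x+s^{1/2}Z)\big(\operatorname{tr}(GW(Z))-1/d\big)\big]\mu(dx).$$
Let $\mathcal L_\delta$ be the closure of the set of pairs $(J,A)$ arising from (6). These compact sets decrease to a compact set $\mathcal L$ as $\delta\downarrow0$. We claim that
$$\text{every }(J,A)\in\mathcal L\text{ has either }J>0\text{ or }(J,A)=(0,1).\tag{7}$$

Granting (7), $J$ is bounded away from zero on $\mathcal L\cap\{A\le\alpha_*\}$. For small $\theta$, the function $J+\theta(A-\alpha_*)/d$ is therefore positive on $\mathcal L$. By compactness it is at least $\delta$ on $\mathcal L_\delta$ for small $\delta$, which proves the lemma.

To prove (7), take $s_n,\mu^{(n)},g_n$ satisfying (6) with $\delta=1/n$, whose pairs converge to $(J,A)$. Along a subsequence, $s_n\to s$, $G_n\to G$, and $g_n\to g$ weakly-* in $L^\infty(\mathbb R^d)$. Here $s$ is singular, $\operatorname{tr}G=1$, and $\nu=g\pi$ is a probability density. Since $s_nG_n=I/\operatorname{tr}s_n^{-1}\to0$, we have $Gs^{1/2}=0$.

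Let $o_h(x)=\min\{\pi(x),\pi(x+h)\}$. Both $o_h$ and $o_h(\cdot)\,g(\cdot+h)$ depend continuously on $h$ in $L^1(\mathbb R^d)$. We may therefore pass to the limit in $\int g_n\pi\,(P_{s_n}g-g)\,dx$, which tends to zero by (6). With $h=s^{1/2}Z$, this gives
$$0=\mathbb E\int g(x)o_h(x)[g(x+h)-g(x)]\,dx=-\frac12\,\mathbb E\int o_h(x)[g(x+h)-g(x)]^2dx.$$
The second equality uses the symmetry $(x,h)\mapsto(x+h,-h)$. It follows that, almost surely,
$$\int g(x)o_h(x)\,dx=\int\min\{\nu(x),\nu(x+h)\}\,dx=:F(h).$$

The function $F$ is continuous, $F(0)=1$, and
$$F(h)=\int_0^\infty\!\!\int\mathbf 1\{\nu(x)>t\}\,\mathbf 1\{\nu(x+h)>t\}\,dx\,dt.$$
As a mixture of autocorrelation functions, $F$ is positive definite. By Bochner's theorem, $F(h)=\mathbb E\cos(\Xi\cdot h)$ for a random vector $\Xi$, which we take independent of $Z$. Put $v=s^{1/2}\Xi$, so that $Gv=0$. Passing to the limit in the definitions of $A$ and $J$ gives
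$$A=\mathbb E\cos(v\cdot Z),\qquad J=\mathbb E\big[\cos(v\cdot Z)\operatorname{tr}\big((G-I/d)W(Z)\big)\big].$$

For the scalar rule $s=0$, so $(J,A)=(0,1)$. For the directional rule, insert $|z|^{-2}=\frac12\int_0^\infty e^{-u|z|^2/2}du$ and substitute $t=1/(1+u)$. For fixed $v$, Gaussian integration gives
$$\mathbb E[\cos(v\cdot Z)W(Z)]=\frac12\int_0^1t^{d/2-1}(I-tvv^T)e^{-t|v|^2/2}\,dt.$$
Since $G-I/d$ has zero trace and $Gv=0$,
$$J=\mathbb E\Big[\frac{|v|^2}{2d}\int_0^1t^{d/2}e^{-t|v|^2/2}\,dt\Big].$$
This is positive unless $v=0$ a.s., in which case $(J,A)=(0,1)$. ∎

*Proof of Theorem 1.* Conditioning on all components of the increment except the one along a leading eigenvector gives
$$\operatorname{acc}(x,s)\le\operatorname{diam}(\mathbb X)\,\lambda_{\max}(s)^{-1/2}.$$
So Lemma 5, with $p=1$, applies whenever $\operatorname{tr}S_{k-1}$ exceeds a fixed constant. By Lemma 11 there is a constant $b>1$ such that, almost surely, $\lambda_{\max}(S_k)\le b$ for all large $k$.

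Choose $0<c<\limsup_k a_k\log k$. By monotonicity, $a_{2n}\ge c/\log n$ for infinitely many $n$. Take $M$ from Lemma 6 and $\theta,\delta$ from Lemma 7. By (5), there is $v>0$ such that $\Phi(s)>v$ and $\lambda_{\max}(s)\le b$ imply $\lambda_{\min}(s)\le\delta$. Lemmas 4, 6 and 7 show that, for all large $k$,
$$\Phi(S_k)-\Phi(S_{k-1})\le-\delta\gamma_k+\xi_k\quad\text{if }\Phi(S_{k-1})>v\text{ and }\lambda_{\min}(S_{k-1})\ge c/\log k.\tag{8}$$

Put $a=e^{-(v+1)/\theta}$. For almost every outcome we can choose $n$ with $a_{2n}\ge c/\log n$, so large that:

- (8) holds, and $\Phi(S_k)-\Phi(S_{k-1})\le1/2$, for all $k>n$;
- $\xi_n^*\le1/2$ and $c/\log n\le a$;
- $\Phi(S_n)-\delta\gamma(n,2n)\le v$.

The last requirement can be met because $\Phi(S_n)=O(\log\log n)$ for these $n$, by (5).

We show by induction that $\lambda_{\min}(S_m)\ge c/\log n$ for all $m\ge n$. For $m\le2n$ this is guaranteed by (A3). Let $m>2n$, and suppose that it holds at times $n,\dots,m-1$. Then (8) and Lemma 11 give $\Phi(S_m)\le v+1$, so $\lambda_{\min}(S_m)\ge a$ by (5). This completes the induction and proves the first claim.

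For $s$ with eigenvalues in $[a,b]$, we have $P_s(x,\cdot)\ge\chi\pi$ with a common $\chi>0$. Hence $\mu_k(\varphi)\to\pi(\varphi)$ a.s. By Lemma 3, the series $\sum_k\gamma_k[\varphi(X_{k-1})-\mu_k(\varphi)]$ converges a.s. Kronecker's lemma and $n\gamma_n\to\infty$ now give (1). ∎

## 5. Smaller lower bounds

We now assume $a_k\log k\to0$ and prove Theorem 2. The target will consist of clusters $A_0,A_1,\ldots$ of ever narrower modes, approaching the origin.

The mechanism is as follows. In $A_j$, the covariance adapts to the width of the modes there. The gap to $A_{j+1}$ is slightly shorter than the gap to $A_{j-1}$, so the sampler eventually moves forward, say at time $T$. With a frozen covariance, it would return after a time of roughly $T$. The adaptation needs only about $T^\kappa$ steps to shrink the covariance, and after that the return is out of reach.

### 5.1. A single mode

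Let $\psi$ be a $C^\infty$ probability density which is radial, non-increasing in $|x|$, and positive exactly on an open ball. If $X\sim\psi$ is independent of $Z$, then $\int\min\{\psi(x),\psi(x+h)\}dx=\mathbb P(2|X^{(1)}|>|h|)$. The function
$$\Psi(u)=\mathbb P(2|X^{(1)}|>u|Z|),\qquad u\ge0,$$
decreases continuously and strictly from $1$ to $0$. Rescale $\psi$ so that $\Psi(1)=\alpha_*$, and let $\rho$ be the radius of its support. Define
$$V(s)=\log\big(1+\operatorname{tr}s-\log\det s-d\big).$$
Apart from the outer logarithm, this is the Lyapunov function of [16, Section 3]. The drift calculation below also comes from there.

**Lemma 8.** *The function $V\ge0$ is regular, has compact sublevel sets and vanishes only at $I$. Clipping at a level at most $1$ does not increase it. For the target $\psi$, the mean drift $\psi(f_s)$ is continuous on $\mathbb S$ and negative for $s\ne I$.*

*Proof.* In terms of the eigenvalues, $e^{V(s)}=1+\sum_i(\lambda_i-\log\lambda_i-1)$. This gives the claims about sublevel sets, zeros and clipping. On $\mathcal R$, the function $e^{V_s}$ is at least a positive constant times $1+\operatorname{tr}s$, and its first two derivatives are at most a constant times $1+\operatorname{tr}s$. So $V$ is regular.

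We have $\Gamma_s=e^{-V(s)}(s-I)$. Let $u=|s^{1/2}Z|/|Z|$, which is independent of $|Z|$. Under either rule,
$$\psi(f_s)=e^{-V(s)}\,\mathbb E\big[(\Psi(u)-\Psi(1))(u^2-1)\big].$$
This is continuous in $s$, and negative unless $u=1$ a.s. ∎

### 5.2. The target

Choose $q>1$ with $\kappa q^{18}<1$; in particular $q^{18}<2$. Fix an integer $p$ with $d^{1/p}\le q$, and write $\|s\|=\|s\|_p$. Then $\lambda_{\max}(s)\le\|s\|\le q\lambda_{\max}(s)$. Put
$$z_j=(q^{-4j},0,\dots,0),\qquad \ell_j=|z_j-z_{j+1}|\qquad(j\ge-1),$$
so that $\ell_{j-1}^2=q^8\ell_j^2$. Let $\rho'=\rho+\sqrt d$ and $C_1=\max\{C_0,72\rho^2/\delta_0^2\}$, and fix an integer $B\ge2C_1$.

Three further parameters will be taken large, in this order: a spacing $K\ge\max\{1,6\rho/\delta_0\}$, an integer $n_{-1}$, and an integer $n_0\ge n_{-1}^2$. For large $n_{-1}$, the condition
$$\bar a_k\log k\le\frac{\ell_j^2}{2B}\qquad\text{for all }k>n_j\tag{9}$$
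holds for $j=-1$ and $j=0$. For $j\ge1$, let $n_j$ be the *smallest* integer which is at least $n_{j-1}^{3B}$ and satisfies (9). For $j\ge0$ define
$$t_j=B\log n_j,\qquad\sigma_j^2=\frac{\ell_j^2}{2t_j},$$
and put $\sigma_{-1}=\sigma_0$. For $j\ge0$ we have $t_{j+1}\ge4t_j$ and $\sigma_{j+1}\le\sigma_j/2$, and $\bar a_k\le\sigma_j^2$ when $k>n_j$.

The modes of cluster $j$ are centred at the points of
$$\Lambda_j=\big\{z\in z_j+(K+2\rho)\sigma_j\mathbb Z^d:\ |z-z_j|_\infty\le\sigma_{j-1}\big\}.$$
Let $A_j$ be the union of the open balls of radius $\rho\sigma_j$ about these points. With $h_0=1$ and $h_{j+1}=e^{-\sqrt{t_j}}$, define
$$\pi(x)\propto\sum_{j\ge0}h_j\sum_{z\in\Lambda_j}\psi\Big(\frac{x-z}{\sigma_j}\Big).\tag{10}$$
The set $A_0$ is a single ball. The later clusters may have many modes, which keeps them large enough to be found however small $\sigma_j$ has to be.

The cluster $A_j$ lies within distance $\rho'\sigma_{j-1}$ of $z_j$, and
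$$\omega:=\sum_{j\ge0}\rho'\sigma_{j-1}/\ell_j=O(t_0^{-1/2})$$
tends to zero as $n_0\to\infty$. We call $s$ *$j$-tuned* if its eigenvalues lie in $[\sigma_j^2/q,\,q\sigma_j^2]$.

**Lemma 9.** *For fixed $K$ and all sufficiently large $n_0$, the following hold for every $j\ge0$.*

1. *The density $\pi$ is continuous, satisfies (A1) and has $\pi(A_0)\ge1-\varepsilon$. It is $C^\infty$ if $a_k=O(1/(\log k\,\log\log k))$.*
2. *The squared distance between $A_j$ and $A_i$ is at least $\ell_j^2/q$ for $i\ne j$, and at least $q^7\ell_j^2$ for $i\notin\{j,j+1\}$.*
3. *For $x\in A_j$ and all $s\in\mathbb S$,*
$$P_s(x,\mathbb X\setminus A_j)\le4\omega,\qquad\operatorname{acc}(x,s)\le6\rho'\sigma_0\lambda_{\max}(s)^{-1/2}.$$
*If also $\|s\|\ge C_1\sigma_j^2$, then $\operatorname{acc}(x,s)\le\delta_0$.*
4. *If $x\in A_j$ and $s$ is $j$-tuned, then $P_s(x,A_{j+1})\ge e^{-q^3t_j}$.*

*Proof.* We begin with part 2. For $i\ne j$ we have $|z_i-z_j|\ge\max\{\ell_i,\ell_j\}$. When $\omega$ is small, it follows that
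$$1/q\le|x-y|^2/|z_i-z_j|^2\le q\qquad(x\in A_j,\ y\in A_i).\tag{11}$$
If $i\notin\{j,j+1\}$, then $|z_i-z_j|^2\ge\min\{q^8,(1+q^{-4})^2\}\ell_j^2=q^8\ell_j^2$. This proves part 2.

For part 1, the bumps in (10) have disjoint supports and $\sum_jh_j<\infty$, so the series converges uniformly. Before normalisation, $A_0$ has mass $\sigma_0^d$ and $A_j$ has mass at most $Ch_j\sigma_0^d$. Hence $\pi(A_0)\to1$ as $n_0\to\infty$.

Under the extra condition on $a_k$, (9) holds once $\log\log n_j\ge Cq^{8j}$. Minimality of $n_j$ then gives $\log t_j=O(q^{8j})$, so $\log(1/\sigma_j)=O(q^{8j})$. On the other hand, $\log(1/h_j)\ge2^{j-1}$ for $j\ge1$, and $q^8<2$. Thus $\sum_jh_j\sigma_j^{-m}<\infty$ for every $m$, and (10) converges in every $C^m$ norm.

For part 3, let $i\ne j$ and project the increment on the direction of $z_i-x$. To reach $A_i$, this centred normal variable must fall in an interval of length $2\rho'\sigma_{i-1}$, at distance at least $\ell_i/2$ from zero. Any centred normal density is at most $1/|u|$ at $u$. So the proposal lands in another cluster with probability at most $4\omega$.

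Next, condition on all components of the increment except the one along a leading eigenvector. The proposal then has a unimodal density on a line, bounded by $\frac12\lambda_{\max}(s)^{-1/2}$. The line meets $\mathbb X$ in length at most $\sum_i2\rho'\sigma_{i-1}\le6\rho'\sigma_0$, which gives the second bound.

The same line meets $A_j$ in intervals of length at most $2\rho\sigma_j$, separated by gaps of at least $K\sigma_j$. By unimodality, the suprema of the density over these intervals sum to at most $\lambda_{\max}(s)^{-1/2}+(K\sigma_j)^{-1}$. Therefore
$$\operatorname{acc}(x,s)\le2\rho\sigma_j\lambda_{\max}(s)^{-1/2}+2\rho/K+4\omega.$$
Each term is at most $\delta_0/3$ when $\|s\|\ge C_1\sigma_j^2$ and $n_0$ is large.

For part 4, (11) shows that the proposal density on $A_{j+1}$ is at least a constant times $\sigma_j^{-d}e^{-q^2t_j}$. We also have $\alpha(x,y)\ge\pi(y)/\|\pi\|_\infty$ and $\sigma_{j+1}^d\,\#\Lambda_{j+1}\ge\sigma_j^d(K+2\rho)^{-d}$. Hence
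$$P_s(x,A_{j+1})\ge c_K\,e^{-q^2t_j-\sqrt{t_j}},$$
where $c_K>0$ does not depend on $j$ or $n_0$. This exceeds $e^{-q^3t_j}$ when $t_0$ is large. ∎

### 5.3. Adaptation within a cluster

We measure the shape of a covariance by the regular function
$$Q(s)=\log(\operatorname{tr}s\,\operatorname{tr}s^{-1})=\log\sum_{i,j}\lambda_i/\lambda_j\ge0.$$
Clipping does not increase any of the sums $\lambda_i/\lambda_j+\lambda_j/\lambda_i$. The matrix $\Gamma_s$ of $Q$ has zero trace and is at most $I$, so the drift is at most $\operatorname{acc}(x,s)$. Lemma 4 with $\beta_k\equiv1$ gives
$$Q(S_k)-Q(S_{k-1})\le\gamma_k\operatorname{acc}(X_{k-1},S_{k-1})+\xi_k^Q.\tag{12}$$

The constant in (4) does not depend on the target. We can therefore fix $H$, before choosing $K$, $n_{-1}$ and $n_0$, so that the event
$$(\xi^U)_0^*\le H\quad\text{and}\quad(\xi^Q)_0^*\le H\tag{E1}$$
has probability at least $1-\varepsilon/3$. Define
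$$Q_0=Q(S_0)+\log\frac{6Bd^2}{1-\alpha_*},\qquad Q_1=Q_0+2+\frac{6\rho'e^{H/2}}{\delta_0}+H,$$
and the compact set
$$\mathbb S_1=\{s\in\mathbb S:\ 1-\alpha_*\le\|s\|\le6B,\ Q(s)\le Q_1\}.$$
Let $v_1=\max_{\mathbb S_1}V$ and $V^j(s)=V(s/\sigma_j^2)$. Fix $\zeta\in(0,\frac12\log q]$ so small that $V(s)\le3\zeta$ implies $I/q\preceq s\preceq qI$.

**Lemma 10.** *There are $K$, $k_1$ and $\delta_1>0$ such that the following holds for all large $n_0$. For each $j\ge0$ there is a sequence $(\xi_k^j)$ satisfying (4), with a constant independent of $j$, $n_{-1}$ and $n_0$, such that*
$$V^j(S_k)-V^j(S_{k-1})\le-\delta_1\gamma_k+\xi_k^j$$
*whenever $k\ge k_1$, $X_{k-1}\in A_j$, $\bar a_k\le\sigma_j^2$ and $\zeta\le V^j(S_{k-1})\le v_1+1$.*

*Proof.* Let $\mathbb S_2=\{s\in\mathbb S:\zeta\le V(s)\le v_1+1\}$, which is compact. Consider first the target $\psi$. By Lemma 8, $\psi(f_s)\le-3\delta_1$ on $\mathbb S_2$ for some $\delta_1>0$. The kernels with $s\in\mathbb S_2$ satisfy a common Doeblin condition. So there is $\beta\in(0,1)$ such that
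$$\beta\sum_{i\ge0}(1-\beta)^iP_s^if_s(x)\le-2\delta_1\qquad(s\in\mathbb S_2,\ |x|<\rho).$$

Now take the target $\pi$, a starting point in $A_j$, and the fixed covariance $\sigma_j^2s$. For large $n_0$, all other modes are at distance at least $K\sigma_j$ from the current one. After translation and scaling, the chain and its acceptance probabilities agree with those for $\psi$ until an increment of length at least $K\sigma_j$ is proposed. The corresponding average of the drift of $V^j$ therefore differs from the one above by at most
$$C\beta^{-1}\sup_{s\in\mathbb S_2}\mathbb P(|s^{1/2}Z|\ge K).$$
Choose $K$ so large that this is at most $\delta_1$. Apply Lemma 4 with $\beta_k=\max\{\beta,k^{-\eta}\}$, and take $k_1\ge\beta^{-1/\eta}$. Clipping does not increase $V^j$, because $b_k\le\bar a_k\le\sigma_j^2$. ∎

### 5.4. Proof of Theorem 2

Fix $K$ as in Lemma 10, and let $X_0\in A_0$. For $j\ge0$ put
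$$\tau_j=\inf\{k\ge2n_j:X_k\notin A_j\},\qquad T_j=\lfloor e^{q^4t_j}\rfloor,\qquad L_j=\lceil e^{\kappa q^5t_j}\rceil.$$
Besides (E1), consider the following events.

- **(E2)** $(\xi^U)^*_{n_{-1}}\le\zeta$, and $(\xi^j)^*_{n_{j-1}}\le\zeta$ for all $j\ge0$.
- **(E3)** $|Z_{k+1}|^2\le2q\log k$ for all $k\ge n_{-1}$.
- **(E4)** $X_k\in A_0$ for all $k\le2n_{-1}$.
- **(E5)** For every $j\ge0$, there is $k\in[2n_j,T_j]$ such that $X_k\notin A_j$ or $S_k$ is not $j$-tuned.
- **(E6)** For every $j\ge0$ with $\tau_j<\infty$, we have $|Z_k|^2\le2\kappa q^6t_j$ for $\tau_j<k\le\tau_j+L_j$.

We use the tail bound $\mathbb P(|Z|^2>2t)\le Ce^{-t/\sqrt q}$. Together with (4) and $n_j\ge n_{j-1}^2$, it shows that (E2) and (E3) both hold with probability at least $1-\varepsilon/3$ when $n_{-1}$ is large. This is uniform in $n_0$.

Each $\tau_j$ is a stopping time. By parts 3 and 4 of Lemma 9, the probability that one of (E4)–(E6) fails is at most
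$$8n_{-1}\omega+\sum_{j\ge0}\exp\big(-(T_j-2n_j)e^{-q^3t_j}\big)+C\sum_{j\ge0}L_je^{-\kappa q^{11/2}t_j}.$$
This is below $\varepsilon/3$ when $n_0$ is large.

The rest of the proof is pathwise on (E1)–(E6). We increase $n_{-1}$, and then $n_0$, by deterministic amounts where needed. In particular, we assume that $n_{-1}\ge k_1$, and that the increments of every $V^j(S_k)$ are at most $\zeta$ for $k>n_{-1}$.

**Step 1: an upper envelope.** Put
$$u_{j,k}=\frac{C_1\ell_{j-1}^2}{2B\log k}.$$
We claim that if $n_{j-1}\le l\le m\le2n_j$ and $X_l,\dots,X_{m-1}\in A_j$, then
$$\|S_m\|\le q\max\big\{u_{j,m},\ \|S_l\|e^{-\delta_0\gamma(l,m)}\big\}.\tag{13}$$

By (9) and $\log(2n_j)\le q^8\log n_j$, we have $u_{j,k}\ge C_1\max\{\bar a_k,\sigma_j^2\}$ for $n_{j-1}<k\le2n_j$. Let $y_k=\log(\|S_k\|/u_{j,k})$. If $y_{k-1}>0$, then part 3 of Lemma 9 allows us to use Lemma 5. Since $\log\log k-\log\log(k-1)\le\delta_0\gamma_k$ for large $k$, we get $y_k-y_{k-1}\le-\delta_0\gamma_k+\xi_k^U$. All increments of $y_k$ are at most $\zeta$ when $n_{-1}$ is large. Lemma 11, (E2) and $e^{2\zeta}\le q$ give (13).

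We also have, for $k\ge n_{-1}$,
$$X_k\in A_j\ \text{ and }\ \|S_k\|\le qu_{j,k}\quad\Longrightarrow\quad X_{k+1}\in A_j.\tag{14}$$
Indeed, by (E3) the squared increment is at most $q^2C_1\ell_{j-1}^2/B\le q^{10}\ell_j^2/2<\ell_j^2/q$.

The remaining steps prove the following statement by induction on $j\ge0$.

> $(I_j)$ There is $m_j\in[n_{j-1},n_j]$ such that $S_{m_j}/\sigma_j^2\in\mathbb S_1$, $\bar a_{m_j+1}\le\sigma_j^2$, and $X_k\in A_j$ for $m_j\le k\le2n_j$.

**Step 2: the first cluster.** By (E1), (E4) and Lemmas 5, 9 and 11,
$$\|S_{n_{-1}}\|\le e^H\max\{\|S_0\|,\,3C_1,\,3C_1\bar a_0\},$$
which does not depend on $n_{-1}$ or $n_0$. For $m\ge2n_{-1}$ we have $\gamma(n_{-1},m)\ge m\gamma_m/2$. For large $n_{-1}$, the first term therefore dominates in (13), applied with $j=0$ and $l=n_{-1}$. Alternating (13) and (14) shows that $X_k\in A_0$ for all $k\le2n_0$. It also gives $\|S_{n_0}\|\le qu_{0,n_0}\le2C_1\sigma_0^2$.

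Let $m$ be the first time at which $\bar a_{m+1}\le\sigma_0^2$ and $\|S_m\|\le2C_1\sigma_0^2$. Then $m\le n_0$. Since $\|S_m\|\ge(1-\alpha_*)^m\|S_0\|$, we have $m\ge n_{-1}$ for large $n_0$. By minimality, either $\bar a_m>\sigma_0^2$ or $\|S_{m-1}\|>2C_1\sigma_0^2$. In both cases $\|S_m\|\ge(1-\alpha_*)\sigma_0^2$.

It remains to bound $Q(S_m)$. Let $l$ be the last index in $[1,m]$ with $\|S_l\|\le2C_1\bar a_l$, and let $l=0$ if there is none. Then $Q(S_l)\le Q_0$. For $l<k<m$, the definitions of $l$ and $m$ give $\|S_k\|>2C_1\max\{\bar a_k,\sigma_0^2\}$. Lemma 5 and (E1) then yield
$$2C_1\sigma_0^2\le\|S_{m-1}\|\le\|S_k\|\,e^{H-2\delta_0\gamma(k,m-1)}\qquad(l<k<m).$$
By part 3 of Lemma 9, $\operatorname{acc}(X_k,S_k)\le6\rho'e^{H/2}e^{-\delta_0\gamma(k,m-1)}$ for these $k$. Bounding the two end terms by one, and the rest by an integral, we obtain
$$\sum_{k=l}^{m-1}\gamma_{k+1}\operatorname{acc}(X_k,S_k)\le2+6\rho'e^{H/2}/\delta_0.$$
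Now (12) gives $Q(S_m)\le Q_1$. Hence $(I_0)$ holds with $m_0=m$.

**Step 3: the move to the next cluster.** Assume $(I_j)$. By Lemmas 10 and 11, (E2), and induction on $k$,
$$V^j(S_k)\le\max\{2\zeta,\ v_1-\delta_1\gamma(m_j,k)\}+\zeta\le v_1+1\qquad(m_j\le k\le\tau_j).$$
For large $n_0$ we have $\delta_1\gamma(n_j,2n_j)\ge v_1$. Thus $S_k$ is $j$-tuned for $2n_j\le k\le\tau_j$. Together with $(I_j)$ and (E5), this gives $2n_j<\tau_j\le T_j$.

By (E3), the jump at time $\tau_j$ has squared length at most
$$q\sigma_j^2\cdot2q\log\tau_j=q^2\ell_j^2\,\frac{\log\tau_j}{t_j}\le q^6\ell_j^2.$$
Part 2 of Lemma 9 shows that $X_{\tau_j}\in A_{j+1}$. It also shows that the squared length is at least $\ell_j^2/q$, so that $\log\tau_j\ge t_j/q^3$. In particular,
$$u_{j+1,\tau_j}\le q^3C_1\sigma_j^2/B\le\sigma_j^2,\qquad\|S_{\tau_j}\|\le q^2\sigma_j^2.\tag{15}$$

**Step 4: no return.** Note that $\tau_j+L_j\le e^{3t_j}\le n_{j+1}$. By (13) and (15),
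$$\|S_m\|\le q^3\sigma_j^2\tag{16}$$
for $\tau_j\le m\le2n_{j+1}$, provided that $X_{\tau_j},\dots,X_{m-1}\in A_{j+1}$. By (E6), each of the first $L_j$ squared increments after $\tau_j$ is then at most
$$q^3\sigma_j^2\cdot2\kappa q^6t_j=\kappa q^{17}\ell_{j+1}^2<\ell_{j+1}^2/q.$$
Inductively, the sampler stays in $A_{j+1}$ up to time $\tau_j+L_j$.

Let $m\ge\tau_j+L_j$. Since $L_j\ge\tau_j^{\kappa q}$, we have $m-\tau_j\ge(m/2)^{\kappa q}$. So $\gamma(\tau_j,m)$ is at least a positive constant times $m^{\kappa(q-1)}$. For large $n_0$, it follows that
$$\|S_{\tau_j}\|e^{-\delta_0\gamma(\tau_j,m)}\le q^2\sigma_j^2/\log m\le u_{j+1,m}.$$
Alternating (13) and (14) now gives
$$X_m\in A_{j+1},\qquad\|S_m\|\le qu_{j+1,m}\qquad(\tau_j+L_j\le m\le2n_{j+1}).\tag{17}$$

Finally, let $m$ be the first time not before $\tau_j$ at which $\bar a_{m+1}\le\sigma_{j+1}^2$. Then $m\le n_{j+1}$. Either $m=\tau_j$ and $S_m$ is $j$-tuned, or $\bar a_m>\sigma_{j+1}^2$. In both cases $\lambda_{\min}(S_m)\ge(1-\alpha_*)\sigma_{j+1}^2$. For the upper bound there are two possibilities.

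- If $n_{j+1}=n_j^{3B}$, then $\sigma_j^2=3Bq^8\sigma_{j+1}^2$, and (16) gives $\|S_m\|\le6B\sigma_{j+1}^2$.
- Otherwise, minimality of $n_{j+1}$ in (9) gives $\bar a_{n_{j+1}}>\sigma_{j+1}^2$. So $m=n_{j+1}$, and (17) gives $\|S_m\|\le q^9C_1\sigma_{j+1}^2\le B\sigma_{j+1}^2$.

These bounds imply $Q(S_m)\le Q_0$. Thus $S_m/\sigma_{j+1}^2\in\mathbb S_1$, and $(I_{j+1})$ holds with $m_{j+1}=m$.

We have shown that, with probability at least $1-\varepsilon$, all $\tau_j$ are finite and
$$X_k\in A_{j+1},\qquad\|S_k\|\le q^3\sigma_j^2\qquad(\tau_j\le k<\tau_{j+1},\ j\ge0).$$
Hence $X_k\to0$ and $S_k\to0$. The claims about $\pi$ are part 1 of Lemma 9. ∎

## 6. Discussion

Under (A1)–(A3), the usual eigenvalue constraint can be weakened to a lower bound $c/\log k$ with an arbitrary $c>0$, and to no bound of smaller order. Such a bound needs no knowledge of the target. By Theorem 1, it intervenes only finitely often.

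The logarithm recalls the cooling schedules of simulated annealing [10], where the constant in front is critical. Here the constant does not matter, because the bound only has to provide mixing on small balls. The adaptation then moves the covariance away from singular matrices by itself.

The targets of Theorem 2 have infinitely many modes, and the failure develops over very long times. They show that smoothness and compact support cannot replace the positivity and boundary conditions of [15], but they do not suggest that the failure is common in practice.

Several cases are not covered. We used Gaussian tails in both directions, and $\kappa<1$ is essential to Step 4. For the directional rule with $d\ge2$, we have not analysed the safeguard that discards a whole infeasible update. Finally, Theorem 1 gives stability of $S_k$, but not its convergence.

## References

1. C. Andrieu and É. Moulines. On the ergodicity properties of some adaptive MCMC algorithms. *Ann. Appl. Probab.*, 16(3):1462–1505, 2006.
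2. C. Andrieu and C. P. Robert. Controlled MCMC for optimal sampling. Technical Report Ceremade 0125, Université Paris Dauphine, 2001.
3. C. Andrieu, V. B. Tadić and M. Vihola. On the stability of some controlled Markov chains and its applications to stochastic approximation with Markovian dynamic. *Ann. Appl. Probab.*, 25(1):1–45, 2015.
4. C. Andrieu and J. Thoms. A tutorial on adaptive MCMC. *Statist. Comput.*, 18(4):343–373, 2008.
5. C. Andrieu and M. Vihola. Markovian stochastic approximation with expanding projections. *Bernoulli*, 20(2):545–585, 2014.
6. Y. Atchadé and G. Fort. Limit theorems for some adaptive MCMC algorithms with subgeometric kernels. *Bernoulli*, 16(1):116–154, 2010.
7. Y. F. Atchadé and J. S. Rosenthal. On adaptive Markov chain Monte Carlo algorithms. *Bernoulli*, 11(5):815–828, 2005.
8. Y. Bai, G. O. Roberts and J. S. Rosenthal. On the containment condition for adaptive Markov chain Monte Carlo algorithms. *Adv. Appl. Stat.*, 21(1):1–54, 2011.
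9. G. Fort, E. Moulines and P. Priouret. Convergence of adaptive and interacting Markov chain Monte Carlo algorithms. *Ann. Statist.*, 39(6):3262–3289, 2011.
10. B. Hajek. Cooling schedules for optimal annealing. *Math. Oper. Res.*, 13(2):311–329, 1988.
11. P. Laitinen and M. Vihola. An invitation to adaptive Markov chain Monte Carlo convergence theory. arXiv:2408.14903, 2024.
12. K. Łatuszyński, G. O. Roberts and J. S. Rosenthal. Adaptive Gibbs samplers and related MCMC methods. *Ann. Appl. Probab.*, 23(1):66–98, 2013.
13. G. O. Roberts and J. S. Rosenthal. Coupling and ergodicity of adaptive Markov chain Monte Carlo algorithms. *J. Appl. Probab.*, 44(2):458–475, 2007.
14. E. Saksman and M. Vihola. On the ergodicity of the adaptive Metropolis algorithm on unbounded domains. *Ann. Appl. Probab.*, 20(6):2178–2203, 2010.
15. M. Vihola. On the stability and ergodicity of adaptive scaling Metropolis algorithms. *Stochastic Process. Appl.*, 121(12):2839–2860, 2011.
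16. M. Vihola. Robust adaptive Metropolis algorithm with coerced acceptance rate. *Statist. Comput.*, 22(5):997–1008, 2012.

## Appendix. A result on sequences

The following is a deterministic form of the last-exit argument in [15, Section 4].

**Lemma 11.** *Let $y_l,\dots,y_m$ and $v$ be real numbers, and let $\zeta,\delta>0$. Suppose that, for $l<k\le m$, we have $y_k-y_{k-1}\le\zeta$, and*
$$y_k-y_{k-1}\le-\delta\gamma_k+\xi_k\qquad\text{whenever }y_{k-1}>v.$$
*Then*
$$y_m\le\max\{v+\zeta,\ y_l-\delta\gamma(l,m)\}+\xi_l^*.$$

*Proof.* If $y_i>v$ for all $l\le i<m$, sum the second inequality over $l<k\le m$. Otherwise, let $i<m$ be the last index with $y_i\le v$. Then $y_{i+1}\le v+\zeta$, and summing over $i+1<k\le m$ gives $y_m\le v+\zeta+\xi_l^*$. ∎
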